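# A Short Proof that the Subproblem of the Cutting Angle Method is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Subproblem of the Cutting Angle Method asks for the minimum of a max-min function over the unit simplex. We prove that its decision version, with rational data, is NP-complete in the strong sense, even for matrices with entries 0, 1 and 2. The proof consists of an elementary formula for the optimal value and a direct reduction from Vertex Cover. The same formula gives the equivalence of the Subproblem with Nuriyev's Dominating Subset of Minimal Weight Problem. We show that this problem is also strongly NP-complete, and that the Subproblem remains so when all entries below its diagonal block are positive.

**Mathematics Subject Classification:** 68Q25; 90C26; 90C27

**Key words:** Cutting Angle Method, Dominating Subset of Minimal Weight Problem, Global Optimization, NP-Complete, Vertex Cover

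## 1. Introduction

The Cutting Angle Method [1, 3] minimizes an increasing positively homogeneous function over the unit simplex by means of lower approximations of max-min type. Each iteration has to find a global minimum of the current approximation, and this task is called the Subproblem. Its local minima were described in [3, 4], and special cases were solved in closed form in [2].

The main result of Nuriyev [11] is that the Subproblem is NP-complete. The argument there has three stages. Optimal points are characterized by a perturbation argument, the Subproblem is rewritten as a Boolean problem called Dominating Subset of Minimal Weight (DSMW), and DSMW is transformed into a problem of knapsack type. The last transformation goes *to* an NP-complete problem, whereas hardness requires a reduction *from* one, so that stage leaves a gap. We are not aware of another published proof.

In this paper we give a complete proof which needs none of the three stages. One summed inequality determines the optimal value, and for a suitable matrix with entries 0, 1, 2 this value is the reciprocal of $n-\tau/2$. Here $\tau$ is the size of a smallest vertex cover of a given graph on $n$ vertices. The only result used without proof is the NP-completeness of Vertex Cover.

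Several ingredients have earlier sources. Choosing one element in each row and keeping the largest chosen element of each column is taken from [11], as is the assignment of rows to columns in Section 5. The connection between systems of max-type equations and covering problems is well known [6, 8, 12]; reductions from covering problems to other optimization problems of this kind appear in [5] and [10, Theorem 3.3]. Expressing a graph parameter by an optimum over the simplex goes back to Motzkin and Straus [9].

Section 2 states the problem, and Sections 3 and 4 contain the whole proof of the main theorem. Sections 5 and 6 recover the equivalence and NP-completeness statements of [11] concerning DSMW, and treat matrices with no zeros below the diagonal block.

## 2. Formulation of the Problem

Consider a nonnegative rational matrix $(l_i^k)$ with rows $l^1,\dots,l^m$ and columns $i=1,\dots,n$, where $m\geqslant n$. For $k\leqslant n$ the only positive entry of $l^k$ is $l_k^k$. Put $I(l^k)=\{i: l_i^k>0\}$. No row is zero, so the function

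$$h(x)=\max_{k}\ \min_{i\in I(l^k)} l_i^k x_i$$

is well defined.

**Subproblem.** Find

$$h^*=\min_{x\in S}h(x),\qquad S=\Big\{x\in\mathbb R^n:\ x_i\geqslant 0,\ \sum_{i=1}^n x_i=1\Big\}.$$

Statements on NP-completeness refer to the decision version: given the matrix and a rational number $t$, is $h^*\leqslant t$? A problem is NP-complete *in the strong sense* if it remains NP-complete when all numerators and denominators in the input are bounded by a polynomial in the dimensions of the matrix.

A *vertex cover* of a graph $G$ is a set of vertices containing an end of every edge. We write $\tau(G)$ for the least size of a vertex cover. The following problem is NP-complete [7].

**Vertex Cover.** Given a simple graph $G$ on the vertices $1,\dots,n$, with at least one edge, and an integer $r$ with $1\leqslant r\leqslant n$, decide whether $\tau(G)\leqslant r$.

## 3. Optimal Solutions of the Subproblem

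A *selection* $\sigma$ picks a column $\sigma(k)\in I(l^k)$ in every row $k$. Necessarily $\sigma(i)=i$ for $i\leqslant n$, so every column is picked, and we can define the positive numbers

$$d_i(\sigma)=\max\{l_i^k:\ \sigma(k)=i\},\qquad V(\sigma)=\sum_{i=1}^n\frac1{d_i(\sigma)}.$$

THEOREM 1. *The optimal value of the Subproblem satisfies*

$$\frac1{h^*}=\max_\sigma V(\sigma). \tag{1}$$

*Proof.* Given $x\in S$, let $\sigma$ pick in each row a column at which the minimum in the definition of $h(x)$ is attained. Then $d_i(\sigma)x_i\leqslant h(x)$ for all $i$. Dividing by $d_i(\sigma)$ and summing, we get $1\leqslant h(x)V(\sigma)$.

Conversely, given any selection $\sigma$, the point with coordinates

$$x_i=\frac1{d_i(\sigma)V(\sigma)} \tag{2}$$

lies in $S$. In every row $k$ it satisfies $l^k_{\sigma(k)}x_{\sigma(k)}\leqslant 1/V(\sigma)$, so $h(x)\leqslant 1/V(\sigma)$. □

REMARK 1. The proof also converts optimal solutions in both directions. If $\sigma$ maximizes $V$, then the point (2) is optimal. If $x$ is optimal, then the selection made in the first paragraph satisfies $1\leqslant h^*V(\sigma)\leqslant 1$. Hence it maximizes $V$, and $d_i(\sigma)x_i=h^*$ for all $i$. These equalities are the characterization of optimal points in [11, Theorem 3].

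## 4. Complexity of the Subproblem

THEOREM 2. *The Subproblem is NP-complete in the strong sense, even if all entries of the matrix belong to $\{0,1,2\}$.*

*Proof.* By (1), $h^*\leqslant t$ holds if and only if some selection satisfies $tV(\sigma)\geqslant1$. Since $V(\sigma)$ is a sum of $n$ reciprocals of input numbers, this inequality can be checked exactly in polynomial time. Thus the problem is in NP.

Let $(G,r)$ be an instance of Vertex Cover. Take as rows the unit vectors $e_1,\dots,e_n$, followed by one row $2e_a+2e_b$ for each edge $ab$. A selection amounts to picking one end of each edge. The picked ends form a vertex cover $C$, and every vertex cover contains a set obtained in this way. We have $d_i(\sigma)=2$ for $i\in C$ and $d_i(\sigma)=1$ otherwise, so $V(\sigma)=n-|C|/2$. By (1),

$$\frac1{h^*}=n-\frac{\tau(G)}2. \tag{3}$$

Therefore $\tau(G)\leqslant r$ if and only if $h^*\leqslant 2/(2n-r)$. The instance is built in polynomial time and is written with integers not exceeding $2n$. □

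EXAMPLE 1. For the path with edges $\{1,2\}$ and $\{2,3\}$ the construction gives

$$h(x)=\max\{x_1,\ x_2,\ x_3,\ 2\min(x_1,x_2),\ 2\min(x_2,x_3)\}.$$

The smallest vertex cover is $\{2\}$. Formula (3) gives $h^*=2/5$, and (2) gives the optimal point $(2/5,\,1/5,\,2/5)$.

## 5. Transformation to the Dominating Subset of Minimal Weight Problem

Let $(u_i^j)$ be a nonnegative rational matrix with rows $j=1,\dots,p$, where $p\geqslant1$, and columns $i=1,\dots,n$. In words, the Boolean problem (30)–(36) of [11] is the following.

**DSMW.** Choose a nonempty set of entries, at most one in each row and at most one in each column. Let $z_i$ be the entry chosen in column $i$, with $z_i=0$ if there is none. The choice is *feasible* if for every row $j$ there is a column $i$ with $u_i^j\leqslant z_i$. Find the least weight $\sum_i z_i$ of a feasible choice.

We denote this least weight by $W$. The decision version asks whether $W$ is at most a given rational number. For a map $\rho:\{1,\dots,p\}\to\{1,\dots,n\}$ put

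$$w(\rho)=\sum_{i=1}^n\max\{u_i^j:\ \rho(j)=i\},$$

where the maximum of the empty set is $0$.

LEMMA 1. $W=\min_\rho w(\rho)$.

*Proof.* Given $\rho$, choose in each column of its image a largest entry among the rows sent to that column. These entries lie in different rows, since each row is sent to only one column. They form a feasible choice of weight $w(\rho)$. Conversely, given a feasible choice, send each row $j$ to a column $i$ with $u_i^j\leqslant z_i$. The resulting map has $w(\rho)\leqslant\sum_i z_i$. □

Now take an instance of the Subproblem with $m>n$. (For $m=n$ there is only one selection, and (2) is the solution.) Put $p=m-n$, $\Lambda=\sum_i 1/l_i^i$ and

$$u_i^j=\begin{cases}\max\{0,\ 1/l_i^i-1/l_i^{n+j}\}, & \text{if } l_i^{n+j}>0,\\ \Lambda, & \text{if } l_i^{n+j}=0.\end{cases} \tag{4}$$

This extends the substitution of [11] to all instances.

THEOREM 3. *The Subproblem with $m>n$ and DSMW are equivalent. More precisely, under (4) we have*

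$$\frac1{h^*}=\Lambda-W, \tag{5}$$

*and optimal solutions of the two problems are obtained from each other in polynomial time. Every instance of DSMW arises by (4) from an instance of the Subproblem computable in polynomial time.*

*Proof.* Setting $\rho(j)=\sigma(n+j)$ identifies the selections with the maps $\rho$ such that $l^{n+j}_{\rho(j)}>0$ for all $j$. For such a map, (4) gives

$$\frac1{d_i(\sigma)}=\frac1{l_i^i}-\max\{u_i^j:\ \rho(j)=i\}.$$

Summing over $i$, we get $V(\sigma)=\Lambda-w(\rho)$, and in particular $w(\rho)<\Lambda$. Every other map has $w(\rho)\geqslant\Lambda$ and so does not minimize $w$. Now (5) follows from Theorem 1 and Lemma 1. Optimal solutions are converted by Remark 1 and the proof of Lemma 1.

Finally, given $(u_i^j)$, let $M=1+\max_{i,j}u_i^j$. The matrix with $l_i^i=1/M$ and $l_i^{n+j}=1/(M-u_i^j)$ is taken to $(u_i^j)$ by (4). □

## 6. Complexity of the Dominating Subset of Minimal Weight Problem

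THEOREM 4. *DSMW is NP-complete in the strong sense, even if all entries of the matrix belong to $\{1,n\}$.*

*Proof.* A feasible choice is a certificate, so the problem is in NP. Given an instance $(G,r)$ of Vertex Cover, number the edges $1,\dots,p$ and put

$$u_i^j=\begin{cases}1,&\text{if } i \text{ is an end of edge } j,\\ n,&\text{otherwise.}\end{cases} \tag{6}$$

If $\rho$ sends every edge to one of its ends, then its image is a vertex cover of size $w(\rho)$, and every vertex cover contains such an image. Any other map has $w(\rho)\geqslant n\geqslant\tau(G)$. By Lemma 1, $W=\tau(G)$. Hence $\tau(G)\leqslant r$ if and only if $W\leqslant r$. □

The transformation in [11] concerns rows whose entries exceed the diagonal entries of their columns. The Subproblem is hard in this case too.

COROLLARY 1. *The Subproblem remains NP-complete in the strong sense for integer matrices with $l_i^k>l_i^i$ for all $k>n$ and all $i$.*

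*Proof.* Membership in NP was shown in Theorem 2. Given $(G,r)$, put $N=n(n+1)$ and $l_i^i=n$. Let $l_i^{n+j}=n+1$ if $i$ is an end of edge $j$, and $l_i^{n+j}=N$ otherwise. Then $\Lambda=1$, and (4) yields the matrix (6) divided by $N$. By (5), $1/h^*=1-\tau(G)/N$. Hence $\tau(G)\leqslant r$ if and only if $h^*\leqslant N/(N-r)$. □

## 7. Conclusion

The NP-completeness of the Subproblem follows from formula (1) and a matrix with one row for each vertex and each edge of a graph. The same formula yields the equivalence with DSMW, and both problems are NP-complete in the strong sense. As in [11], the matrix is an arbitrary input of the form described in Section 2; we do not claim that the hard matrices occur in a particular run of the Cutting Angle Method.
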